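# Ergodic Control of Obliquely Reflected Jump Processes without Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a pure jump process in a bounded $C^2$ domain. Its jumps are fully compensated and stay in the domain, the density of the small jumps is comparable to $|z|^{-d-\gamma}$ with $1<\gamma<2$, and a continuous boundary local time reflects it in an oblique direction. The coefficients are Hölder continuous in the state and only measurable in the jump. We prove that the martingale problem is well posed. We then let a control act on the whole jump density, the drift and the direction of reflection. We obtain a Doeblin condition uniform over strong Markov feedback solutions, the exact order of the invariant measure near the boundary, a unique classical solution of the ergodic Hamilton-Jacobi-Bellman equation, and an optimal stationary feedback. This feedback is relaxed in general, and ordinary under a convexity assumption.

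**Key words and phrases:** Pure jump process, oblique reflection, martingale problem, ergodic control, Doeblin condition, Hamilton-Jacobi-Bellman equation.

**AMS Subject Classification.** Primary: 93E20, 60J76. Secondary: 35R09, 60J55.

# Introduction

Menaldi and Robin [20] minimize a long run average cost for a reflected process with generator $L_0+I_0$. Here $L_0$ is uniformly elliptic, and $I_0$ is a fully compensated jump operator whose jumps stay in the domain. Their aim is to admit unbounded jump measures, but every step rests on the diffusion. The Green function is built from that of $L_0$. The control is a Girsanov change of measure, so it reaches only the drift and a first order part of the jump density.

We ask whether the theory survives when $L_0=0$. It is not clear beforehand that such a process can be reflected in a prescribed direction, or that a first order boundary condition determines it. We prove that it can, and we let the control act on the principal part and on the boundary operator. Different controls may then give mutually singular laws.

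Suppose that the domain is bounded, connected and $C^2$, that the jump density is at most $C|z|^{-d-\gamma}$ and comparable to this bound for small jumps, that $1<\gamma<2$, and that the data are Hölder continuous in the state. No symmetry or continuity in $z$ is required. The results are the following.

1. Without control, the reflected process exists, is unique in law and is Feller. When a diffusion term is added and sent to zero, the process is recovered with the same direction of reflection (Theorem 2.2).
2. All strong Markov solutions for all feedbacks satisfy one Doeblin condition. Their invariant measures give the boundary layer of width $r$ a mass of exact order $r^{\gamma-1}$. In contrast with [20], there is never a bounded invariant density (Theorem 2.3).
3. The ergodic equation, with its nonlinear oblique condition, has a classical solution, unique up to a constant. An optimal stationary relaxed feedback exists (Theorems 3.1 and 3.2).

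For diffusions, oblique reflection goes back to Stroock and Varadhan [26], and the Bellman problem is studied in [18, 21, 17]. The theories with jumps in [1, 19, 11, 20, 2] keep a nondegenerate diffusion.

Other mechanisms have been studied for pure jump processes. One may suppress the outgoing jumps without compensation [5, 13, 9], and then no direction of reflection is prescribed. One may instead project them back, which changes the operator and puts the boundary condition on the whole exterior of the domain. Barles, Georgelin and Jakobsen [4] prove well-posedness of viscosity solutions for that model with a given Lipschitz field. The paper [3] compares several mechanisms for linear equations in a half-space, [12] treats dominating gradient terms, and [23] treats local Neumann conditions for linear equations whose solutions blow up at the boundary. Apart from examples whose jumps all point inwards, such as a spectrally positive Lévy process reflected at its infimum, we know of no earlier construction of the processes considered here.

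The key fact is that compensation makes every affine function harmonic, for all kernels at once. Solutions can therefore share a linear behavior at the boundary. For the usual Dirichlet problem with rough kernels there is no common boundary behavior [22].

Several ideas are borrowed: Silvestre's growth lemma [25], Krylov's boundary quotient [16], Serra's blow-up scheme and kernel regularization [24], the critical slope of Imbert and Monneau [14], Perron's method, and compactness of relaxed controls [7]. The interior estimate of Dong and Zhang [6] is quoted.

There are three sections.

**Section 1** solves the oblique derivative problem for the discounted equation.

**Section 2** constructs the process and studies its invariant measure.

**Section 3** solves the ergodic control problem.

# 1 Basic Properties

## 1.1 Operators and Assumptions

Let $\mathcal O\subset\mathbb R^d$ be bounded, open and connected, with $C^2$ boundary and inner unit normal $n$. Let $V$ be a compact metric space, $1<\gamma<2$, and $\pi(dz)=|z|^{-d-\gamma}dz$. For $v\in V$ set

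$$A^v\varphi(x)=\int_{x+z\in\mathcal O}[\varphi(x+z)-\varphi(x)-z\cdot\nabla\varphi(x)]\,c(x,v,z)\,\pi(dz)+g(x,v)\cdot\nabla\varphi(x).\tag{1.1}$$

The direction of reflection is $b(x,v)$. The running cost is $f(x,v)$ and the boundary cost is $h(x,v)$. Throughout the paper we assume that, for some $c_0,C_0,r_0>0$ and $0<\theta<1$,

$$c_0\mathbf 1_{\{|z|\le r_0\}}\le c\le C_0,\qquad |g|,|b|\le C_0,\qquad b\cdot n\ge c_0\ \text{ on }\partial\mathcal O,\tag{1.2}$$

$$\begin{cases}c,g,b,f,h\text{ are bounded, Borel, continuous in }v,\text{ and}\\ \theta\text{-Hölder in }x\in\bar{\mathcal O}\text{ uniformly in the other variables.}\end{cases}\tag{1.3}$$

For $c$, continuity in $v$ is needed only in the weak-$*$ topology of $L^\infty(dz)$.

The discounted problem, for $\alpha,\beta\ge0$, is

$$\begin{cases}H[u]:=\inf_v\{A^vu+f(\cdot,v)\}=\alpha u&\text{in }\mathcal O,\\ \Gamma(x,\nabla u):=\min_v\{b(x,v)\cdot\nabla u+h(x,v)\}=\beta u&\text{on }\partial\mathcal O.\end{cases}\tag{1.4}$$

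Balls $B_r(x)$ are closed. The letters $C$ and $c_1$ denote positive constants that may change from line to line. We put $\sigma=(1+\gamma)/2$.

A dilation changes only the constants. We may thus suppose that $r_0=10$ and that $\partial\mathcal O$ has a tubular neighborhood of width $20$ on each side. Fix $\rho\in C^2_b(\mathbb R^d)$ with $|\nabla\rho|\le1$ and $\mathcal O=\{\rho>0\}$, equal to the signed distance within distance $10$ of $\partial\mathcal O$ and at least $10$ in the rest of $\mathcal O$.

A *model domain* $D$ is a set $r^{-1}(\mathcal O-x_0)$ with $0<r\le1$, or a half-space, or $\mathbb R^d$. In the first two cases we keep the letter $\rho$ for $\rho(x_0+r\,\cdot)/r$ and for the affine distance. In the third case statements about the boundary are void. Functions on $\bar D$ are assumed to be $O(|x|^\sigma)$. We say that $u$ has *size $M$ at $x$* if $|u(y)|\le M(1+|y-x|)^\sigma$.

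Let $\mathcal K$ be the set of kernels $k(z)$ with $c_0\mathbf 1_{\{|z|\le10\}}\le k\le C_0$, and let $\mathcal K_\infty$ be the set of those with $k\ge c_0$ everywhere. Both are weak-$*$ compact. Write

$$\delta u(x,p;z)=\mathbf 1_{\{x+z\in D\}}[u(x+z)-u(x)-p\cdot z],\qquad I_k[u,p](x)=\int\delta u(x,p;z)\,k(z)\,\pi(dz).$$

We omit $p$ when it equals $\nabla u(x)$. Let $J^+u(x)$ be the set of $p$ such that $u(x+z)\le u(x)+p\cdot z+O(|z|^2)$ for $x+z\in\bar D$, and let $J^-u=-J^+(-u)$.

An upper semicontinuous $u$ is a viscosity *subsolution* of (1.4) if, for every $p\in J^+u(x)$, the relevant line of (1.4) holds at $x$ with $\ge$ when $p$ replaces $\nabla u(x)$. The integral is then defined in $[-\infty,\infty)$. Supersolutions are defined symmetrically.

For an upper semicontinuous $u$, consider the following conditions on all $p\in J^+u(x)$:

$$\sup_{k\in\mathcal K}I_k[u,p](x)+C_0|p|\ge-m\qquad(x\in D),\tag{1.5}$$

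$$\max\{b\cdot p:\ |b|\le C_0,\ b\cdot\nabla\rho(x)\ge c_0\}\ge-m\qquad(x\in\partial D).\tag{1.6}$$

We write $u\in S_0(m)$ if (1.5) holds, and $u\in S(m)$ if both hold. If $u\in S(m)$ and $r\le1$, then $u(r\,\cdot)\in S(rm)$. A solution of (1.4) satisfies $\pm u\in S(m)$, where $m$ bounds $|f-\alpha u|$ and $|h-\beta u|$.

We use a form of Fatou's lemma. If $k_n\rightharpoonup k$ in $\mathcal K$, $\Delta_n\le\Psi\in L^1(\pi)$ and $\Delta_n\to\Delta$ a.e., then

$$\limsup\int\Delta_nk_n\,d\pi\le\int\Delta k\,d\pi.\tag{1.7}$$

Indeed, for any integrable $\Delta'\ge\Delta$ we have $\int(\Delta_n-\Delta')^+d\pi\to0$ and $\int\Delta'k_n\,d\pi\to\int\Delta'k\,d\pi$. Then let $\Delta'$ decrease to $\Delta$.

## 1.2 Barriers and Hölder Estimates

Nothing in this subsection depends on (1.3).

**Lemma 1.1** *Let $1<\vartheta<\gamma$, $0<R\le1$, $0\le\tau\le1$, $x\in\bar D$ and $t=\rho(x)+\tau>0$. For $\psi=(\rho+\tau)^\vartheta$, $k\in\mathcal K$, and $E=B_R(0)$ or $E=\mathbb R^d$,*

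$$\int_E\delta\psi(x;z)\,k\,d\pi\ge c_1t^{\vartheta-\gamma}-C(1+t),$$

*with constants independent of $x,\tau,k$ and $D$.*

**Proof.** For a convex function $\Phi$ and $x+z\in D$,

$$\delta(\Phi\circ\rho)(x;z)=\big[\Phi(\rho(x+z))-\Phi(\rho(x))-\Phi'(\rho(x))(\rho(x+z)-\rho(x))\big]+\Phi'(\rho(x))\,\delta\rho(x;z).\tag{1.8}$$

The bracket is nonnegative, and $|\delta\rho|\le C(|z|^2\wedge|z|)$. This proves the claim for $t>R/5$. If $t\le R/5$, then $\rho(x+z)-\rho(x)\in[3t,5t]$ for $z\in B_t(4t\nabla\rho(x))$. On this ball the bracket is at least $c_1t^\vartheta$, and the ball has $\pi$-measure at least $c_1t^{-\gamma}$. $\square$

The next lemma uses $\omega=\rho-\rho^\sigma$ to force contact points onto the boundary.

**Lemma 1.2**

(a) *Given $M,R,\eta_0>0$, there is $\rho_0>0$ with the following property. Let $x\in D$, let $u\in S_0(M)$ near $x$ have size $M$ at $x$, let $\|\varphi\|_{C^2(B_R(x))}\le M$, and let $\eta\ge\eta_0$. If $u-\varphi-\eta\omega$ attains its maximum over $B_R(x)\cap\bar D$ at $x$, then $\rho(x)\ge\rho_0$.*

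(b) *Let $x\in\partial D$, and let $u\in S_0(M)$ in $B_1(x)$ have size $M$ at $x$. For $L\ge L_0(M)$ and $N\ge N_0(M,L)$, every maximum point $y$ of $u-L|\cdot-x|^2-N\omega$ on $B_{1/2}(x)\cap\bar D$ lies on $\partial D$, and $2L(y-x)+N\nabla\rho(y)\in J^+u(y)$. In particular, if $u\le u(x)+L|\cdot-x|^2$ on $B_{1/2}(x)\cap\partial D$, then $u\le u(x)+L|\cdot-x|^2+N\rho$ on $B_{1/2}(x)\cap\bar D$.*

(c) *Let model domains $D_n$ converge to $D$, meaning that $\rho_n\to\rho$ in $C^1_{\rm loc}$, or $\rho_n\to\infty$ if $D=\mathbb R^d$. Let $u_n\in S_0(M)$ be continuous, of size $M$ at $0$, and converge locally uniformly to $u$. For $p\in J^+u(x)$ there are $x_n\to x$ and $p_n\in J^+u_n(x_n)$ with $p_n\to p$, such that:*

- *if $x\in\partial D$, then $x_n\in\partial D_n$ for large $n$;*
- *if $x\in D$, then $\limsup I_{k_n}[u_n,p_n](x_n)\le I_k[u,p](x)$ along any subsequence on which $k_n\rightharpoonup k$.*

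**Proof.** (a) We may assume $R\le1$ and $\rho(x)\le1$. The vector $p=\nabla(\varphi+\eta\omega)(x)$ belongs to $J^+u(x)$, and $|p|\le C(1+\eta)$. Splitting the integral at $|z|=R$ and using Lemma 1.1 gives

$$I_k[u,p](x)\le C(1+\eta)-c_1\eta\rho(x)^{\sigma-\gamma}.$$

Now (1.5) bounds $\rho(x)$ from below.

(b) We have $\omega\ge c_1\rho$ where $\rho\le1/2$. Comparison with the value at $x$ gives $L|y-x|^2+c_1N\rho(y)\le CM$. For large $L$ we get $|y-x|\le1/4$, and for large $N$ part (a) excludes $y\in D$. The remaining claims hold because $\omega\le\rho$, with equality on $\partial D$.

(c) Choose a quadratic $\varphi$ with $\nabla\varphi(x)=p$ such that $u-\varphi$ has a strict maximum at $x$ in a small ball. If $x\in D$, take maximum points $x_n$ of $u_n-\varphi$, put $p_n=\nabla\varphi(x_n)$, and use (1.7).

If $x\in\partial D$, fix $\eta>0$ and take maximum points $x_n$ of $u_n-\varphi-\eta\omega_n$. They tend to $x$, so by (a) they eventually lie on $\partial D_n$. Then $\nabla\varphi(x_n)+\eta\nabla\rho_n(x_n)\in J^+u_n(x_n)$. Let $\eta$ tend to $0$ slowly with $n$. $\square$

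**Lemma 1.3** *There is $r_1\in(0,1/4]$, and for every $\mu>0$ there is $\eta\in(0,1)$, with the following property. Let $x_0\in\bar D$ and $B=B_1(x_0)$, and suppose that*

$$w\le0\text{ in }B\cap\bar D,\qquad\int_{B\cap D}|w|\,dy\ge\mu,\qquad\int_{D\setminus B}\frac{w^+(y)\,dy}{|y-x_0|^{d+\gamma}}\le\eta.$$

(a) *If $w\in S(\eta)$ in $B$, then $w\le-\eta$ in $B_{r_1}(x_0)\cap\bar D$.*

(b) *If $D=\{x_d>0\}$, $x_0=0$ and $w\in S_0(\eta)$ in $B$, then $w\le-\eta x_d$ in $B_{r_1}(0)\cap\bar D$.*

**Proof.** Let $\phi\in C^2(B)$ be nonpositive in $(B\setminus B_{1/2}(x_0))\cap\bar D$, and let $\eta\le t$. Suppose that $w+t\phi$ has a positive maximum over $B\cap\bar D$ at a point $x$. Then $\phi(x)>0$, $x\in B_{1/2}(x_0)$, $w(x)\ge-Ct$, and $p=-t\nabla\phi(x)\in J^+w(x)$.

For $x+z\in B\cap D$,

$$\delta w(x,p;z)=[(w+t\phi)(x+z)-(w+t\phi)(x)]-t\,\delta\phi(x;z).$$

The bracket is nonpositive, and its Lebesgue integral is at most $-\mu+Ct$. For $x+z\in D\setminus B$ we have $\delta w\le w^+(x+z)+Ct(1+|z|)$. Hence $I_k[w,p](x)+C_0|p|\le-c_1\mu+Ct$. If $t$ is small in terms of $\mu$, then (1.5) shows that $x\notin D$.

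For (b), take $\phi=x_d\zeta$, with a cutoff $\zeta$ equal to $1$ on $B_{1/4}(0)$. Since $\phi=0$ on $\partial D$, we get $w+t\phi\le0$.

For (a), take

$$\phi(x)=a^2-|x-x_0|^2+La(\rho(x)-\rho(x_0)),\qquad L=3C_0/c_0,\quad a=(4L+4)^{-1},$$

omitting the last term if $D=\mathbb R^d$. At a boundary point where $\phi>0$ we have $|x-x_0|<a$. Thus $b\cdot\nabla\phi\ge aC_0$ for every $b$ in (1.6), which contradicts (1.6) if $\eta<taC_0$. So again $w+t\phi\le0$. Finally, $\phi\ge a^2/2$ on a fixed ball $B_{r_1}(x_0)$. $\square$

Call a continuous $u$ *balanced* if $u$ and $-u$ satisfy (1.5) with $m=0$, with $\mathcal K_\infty$ in place of $\mathcal K$, and without the term $C_0|p|$. This property is preserved by dilations and by adding affine functions.

**Proposition 1.4** *There is $\varepsilon_0\in(0,\sigma-1]$ such that the following hold.*

(a) *If $\pm u\in S(m)$ in $B_1(x_0)$ and $u$ has size $m$ at $x_0$, then $|u(x)-u(x_0)|\le Cm|x-x_0|^{\varepsilon_0}$ in $B_1(x_0)\cap\bar D$. The hypothesis $u\in S(m)$ may be replaced by the hypothesis that $u$ is a supremum of continuous members of $S(m)$.*

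(b) *If $D=\{x_d>0\}$ and $u$ is balanced, vanishes on $\partial D$ and has size $m$ at $0$, then the oscillation of $u/x_d$ on $B_r(0)\cap D$ is at most $Cmr^{\varepsilon_0}$ for $r\le1$.*

**Proof.** (a) Take $x_0=0$, and multiply $u$ by a constant to make $m$ small. We construct nested intervals $[a_j,a_j+r_1^{j\varepsilon_0}]$ containing the values of $u$ on $B_{r_1^j}(0)$, starting from $a_0=-1/2$. Given the intervals up to index $j$, put

$$w_1(x)=r_1^{-j\varepsilon_0}\big(u(r_1^jx)-a_j\big)-1,\qquad w_2=-1-w_1.$$

Both functions belong to $S(m)$ and are nonpositive in $B_1(0)$. One of them satisfies the integral lower bound of Lemma 1.3 with a fixed $\mu$. Outside $B_1(0)$, the earlier intervals and the size of $u$ give

$$w_i(x)\le(|x|/r_1)^{\varepsilon_0}-1+4m|x|^\sigma.$$

The tail condition therefore holds if $\varepsilon_0$ and $m$ are small. Lemma 1.3(a) gives the next interval, provided $r_1^{\varepsilon_0}\ge1-\eta$.

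If $u$ is a supremum and the selected function is $w_1$, apply Lemma 1.3 to each rescaled member of the family. It lies below $w_1$, so it satisfies all three hypotheses.

(b) Lemma 1.2(b), applied at each nearby boundary point, gives $|u|\le Cmx_d$ in $B_1(0)$. Repeat the iteration for $u/x_d$, with

$$w_1(x)=r_1^{-j(1+\varepsilon_0)}u(r_1^jx)-(r_1^{-j\varepsilon_0}a_j+1)x_d,\qquad w_2=-x_d-w_1.$$

These functions are balanced. Outside $B_1(0)$ they are at most $x_d((|x|/r_1)^{\varepsilon_0}-1)+4m|x|^\sigma$. Lemma 1.3(b) gives the next interval. $\square$

## 1.3 The Gradient at the Boundary

Let $D$ be $\mathbb R^d$ or $\{x_d>0\}$, and put $\mathcal B=\{b:|b|\le C_0,\ b_d\ge c_0\}$. A continuous $w$ is a *flat solution* if, whenever $p\in J^+w(x)$ and $q\in J^-w(y)$,

$$x,y\in D\ \Longrightarrow\ I_k[w,p](x)\ge0\ge I_k[w,q](y)\ \text{ for some }k\in\mathcal K_\infty,\tag{1.9}$$

$$x,y\in\partial D\ \Longrightarrow\ \max_{b\in\mathcal B}b\cdot(p-q)\ge0.\tag{1.10}$$

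This class is preserved by dilations, by change of sign and by adding affine functions. A flat solution is balanced, because $J^+w$ and $J^-w$ are each nonempty at some interior point.

**Proposition 1.5** *Let $0<\varepsilon<\varepsilon_0$. A flat solution with $|w(x+y)-w(x)|\le C(1+|x|)^\varepsilon$ for $|y|\le1$ is affine.*

**Proof.** Call $\tau$ *tangential* if $D+\tau=D$, and put $W_\tau=w(\cdot+\tau)-w$. The main task is to show that $W_\tau$ is balanced and satisfies (1.6) with $m=0$. It suffices to treat $J^+W_\tau$, since $-W_\tau$ is a translate of $W_{-\tau}$.

*Step 1: interior points.* Let $P\in J^+W_\tau(x_0)$ with $x_0\in D$. Choose a quadratic $\varphi$ with $\nabla\varphi(x_0)=P$ such that $W_\tau-\varphi$ has a strict maximum at $x_0$ in a ball contained in $D$. Maximize

$$w(x+\tau)-w(y)-\varphi(x)-j|x-y|^2$$

over pairs in this ball. The maximum points satisfy $x_j,y_j\to x_0$ and $j|x_j-y_j|^2\to0$. Moreover $q_j=2j(x_j-y_j)\in J^-w(y_j)$ and $p_j=q_j+\nabla\varphi(x_j)\in J^+w(x_j+\tau)$. By (1.9), for some $k_j\in\mathcal K_\infty$,

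$$\int[\delta w(x_j+\tau,p_j;z)-\delta w(y_j,q_j;z)]\,k_j\,d\pi\ge0.$$

The two indicators differ on a slab of width at most $|x_j-y_j|$, which stays away from $z=0$. Its contribution is $O((1+|q_j|)|x_j-y_j|)\to0$. Elsewhere $q_j$ cancels, and the integrand is at most $C(|z|^2\wedge|z|^\sigma)$ and tends to $\delta W_\tau(x_0,P;z)$. By (1.7), $I_k[W_\tau,P](x_0)\ge0$ for some $k\in\mathcal K_\infty$.

*Step 2: a normal derivative in the mean.* Let $x\in\partial D$, and suppose that $w(x+z')\le w(x)+p'\cdot z'+O(|z'|^2)$ for tangential $z'$. Put

$$l_*=\inf\{l:(p',l)\in J^+w(x)\},\qquad p=(p',l_*).$$

Lemma 1.2(b) shows that $l_*<\infty$. It also shows that $J^-w$ is nonempty at some boundary point, so (1.10) gives $l_*>-\infty$. We claim that

$$r^{-1}\delta w(x,p;r\,\cdot)\to0\quad\text{in }L^1(B_1(0)\cap D)\text{ as }r\to0.\tag{1.11}$$

Normalize so that $x=0$, $w(0)=0$ and $p=0$. Suppose that $w_r=w(r\,\cdot)/r$ has $L^1$ norm at least $2\mu$ along a sequence $r\to0$. Take $\eta$ from Lemma 1.3, and take $\eta'\in(0,\eta)$ small compared with $\mu$. Since $\eta'e_d\in J^+w(0)$, we have

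$$w\le\eta'x_d+\chi\ \text{ on }\bar D,\qquad\chi=C\big((1+|x|^2)^{\sigma/2}-1\big).$$

In $B_1(0)$ the function $\chi_r=\chi(r\,\cdot)/r$ satisfies $|\chi_r|\le Cr$ and $|I_k\chi_r|\le Cr^{\gamma-1}$. For small $r$, Lemma 1.3(b) thus applies to $w_r-\eta'x_d-\chi_r$. It gives $(\eta'-\eta)e_d\in J^+w(0)$, contrary to $l_*=0$.

*Step 3: boundary points.* Let $P\in J^+W_\tau(x_0)$ with $x_0\in\partial D$, choose $\varphi$ as in Step 1 on a small half-ball, and fix $\eta>0$. Maximize

$$W_{\tau'}(y)-\varphi(y)-\eta\omega(y)-j|\tau'-\tau|^2$$

over $y$ in the half-ball and tangential $\tau'$ with $|\tau'-\tau|\le1$. The maximum points $(y,\tau')$ tend to $(x_0,\tau)$. By Step 1 and Lemma 1.2(a), $y\in\partial D$ for large $j$.

Put $x=y+\tau'$. Varying $x$ and $y$ separately along $\partial D$ shows that Step 2 applies to $w$ at $x$ and to $-w$ at $y$. We obtain vectors $p$ and $q$ that satisfy (1.11) for $w$ at $x$ and at $y$, with $p+te_d\in J^+w(x)$ and $q-te_d\in J^-w(y)$ for all $t>0$.

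Varying $y$ with $\tau'$ fixed gives, for $z_d\ge0$,

$$w(x+z)-w(y+z)\le w(x)-w(y)+(\nabla\varphi(y)+\eta e_d)\cdot z+O(|z|^2).$$

By (1.11), $(p-q)\cdot z\le(\nabla\varphi(y)+\eta e_d)\cdot z$ whenever $z_d\ge0$, and in particular for $z\in\mathcal B$. Hence (1.10) gives $\max_{\mathcal B}b\cdot(\nabla\varphi(y)+\eta e_d)\ge0$. Letting $j\to\infty$ and then $\eta\to0$ yields $\max_{\mathcal B}b\cdot P\ge0$.

*Step 4: conclusion.* Apply Proposition 1.4(a) to $R^{-\varepsilon}W_\tau(R\,\cdot)$ and let $R\to\infty$. It follows that $W_\tau$ is constant. This constant is additive and continuous in $\tau$, hence linear. If $D=\mathbb R^d$ we are done.

Otherwise, subtract an affine function so that $w=0$ on $\partial D$. Apply Proposition 1.4(b) to $R^{-1-\varepsilon}w(R\,\cdot)$ and let $R\to\infty$. It follows that $w/x_d$ is constant. $\square$

**Theorem 1.6** *Let $0<\varepsilon<\min(\varepsilon_0,\theta)$. Let $u$ be a continuous viscosity solution of (1.4) with $\alpha=\beta=0$. Of $f$ and $h$ assume only that $|f|\le M$ and $\|h(\cdot,v)\|_{C^\varepsilon}\le M$ for all $v$, with the minimum in $\Gamma$ read as an infimum. If $|u|\le M$, then*

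$$\|u\|_{C^{1+\varepsilon}(\bar{\mathcal O})}\le CM,$$

*and the boundary condition holds pointwise. The constant depends only on $\mathcal O,\gamma,\varepsilon$, the constants in (1.2), and the Hölder bounds of $c$ and $b$.*

**Proof.** Take $M=1$. Let $E_u(x,r)$ be the uniform distance from $u$ to the affine functions on $B_r(x)\cap\bar{\mathcal O}$. Let $\Theta(r)$ be the supremum of $t^{-1-\varepsilon}E_u(x,t)$ over $t\ge r$, $x\in\bar{\mathcal O}$, and all solutions of all problems with the given bounds. By Campanato's criterion it suffices to bound $\Theta$.

Suppose that $\Theta$ is unbounded. Choose $u_n$, $x_n$ and $r_n\to0$ such that

$$\Theta_n=\Theta(r_n)\to\infty,\qquad E_{u_n}(x_n,r_n)\ge\tfrac12\Theta_nr_n^{1+\varepsilon}.$$

Let $\ell_n$ be a best affine approximation on $B_{r_n}(x_n)\cap\bar{\mathcal O}$. On $D_n=r_n^{-1}(\mathcal O-x_n)$ define

$$w_n(x)=\frac{(u_n-\ell_n)(x_n+r_nx)}{\Theta_nr_n^{1+\varepsilon}}.$$

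Then $E_{w_n}(0,1)\ge1/2$, $|w_n|\le1$ in $B_1(0)$, and $E_{w_n}(x,R)\le R^{1+\varepsilon}$ for all $x$ and all $R\ge1$. Comparing best approximations at consecutive dyadic scales gives

$$|\nabla\ell_n|\le C\Theta_n,\quad|w_n(x)|\le C(1+|x|)^{1+\varepsilon},\quad|w_n(x+y)-w_n(x)|\le C(1+|x|)^\varepsilon\ \ (|y|\le1).$$

Along a subsequence, $D_n$ converges to a half-space or to $\mathbb R^d$.

Write $X=x_n+r_nx$, and omit the index $n$ on the data. The interior equation for $w_n$ has kernels $c(X,v,r_n\,\cdot)$ and drift $r_n^{\gamma-1}g$. Its source terms are $O(r_n^{\gamma-1-\varepsilon})$, which tends to zero. The boundary condition is

$$\Gamma_n(x,q):=\inf_v\{b(X,v)\cdot q+h_n(x,v)\}=0,\qquad h_n(x,v)=\frac{b(X,v)\cdot\nabla\ell_n+h(X,v)}{\Theta_nr_n^\varepsilon}.$$

On a bounded set, the oscillation of $h_n(\cdot,v)$ is $O(r_n^{\theta-\varepsilon}+\Theta_n^{-1})$, uniformly in $v$.

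In the half-space case, Lemma 1.2(b) supplies bounded elements of $J^+w_n$ and of $J^-w_n$ at boundary points in a fixed ball. Therefore $\Gamma_n(\cdot,0)$ is locally bounded, uniformly in $n$. In either case, $\pm w_n\in S(C_R)$ in $B_R(0)$. By Proposition 1.4, a subsequence converges locally uniformly to a function $w$, which is not affine.

We check that $w$ is a flat solution. Given $p\in J^+w(x)$ and $q\in J^-w(y)$, approximate both by Lemma 1.2(c).

At interior points, choose $v_n$ almost minimizing in the supersolution inequality near $y$. The subsolution inequality near $x$ holds for this same $v_n$. The two kernels differ by $O(r_n^\theta)$, so they have a common weak-$*$ limit in $\mathcal K_\infty$ along a subsequence. This gives (1.9). At boundary points, subtract the two inequalities for $\Gamma_n$. The oscillations of $b(X,v)$ and $h_n$ vanish, and (1.10) follows. This contradicts Proposition 1.5.

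It remains to verify the pointwise boundary condition. Extend $u$ to $C^{1+\varepsilon}(\mathbb R^d)$, let $x\in\partial\mathcal O$, and put $\eta=r+2\sup_{B_r(x)}|\nabla u-\nabla u(x)|$. Maximize

$$u(y)-\nabla u(x)\cdot y-4\eta\rho(y)-\eta|y-x|^2/r$$

over $B_r(x)\cap\bar{\mathcal O}$. The maximum is not on the sphere, and the gradient vanishes nowhere. So the maximum is on $\partial\mathcal O$, and it gives an element of $J^+u$ within $6\eta$ of $\nabla u(x)$. Letting $r\to0$ gives $\Gamma(x,\nabla u(x))\ge0$. The other inequality is symmetric. $\square$

## 1.4 The Discounted Equation

We quote the time independent case of [6, Theorem 1.1].

*There is $\hat\varepsilon>0$ such that the following holds for $0<\varepsilon<\min(\hat\varepsilon,2-\gamma)$. Let $c_0\le K(x,v,z)\le C_0$ be $\varepsilon$-Hölder in $x$, uniformly in $(v,z)$. If $U\in C^{\gamma+\varepsilon}(B_1)\cap C^\varepsilon(\mathbb R^d)$ solves*

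$$\inf_v\Big\{\int_{\mathbb R^d}[U(x+z)-U(x)-z\cdot\nabla U(x)]K(x,v,z)\,\pi(dz)+F(x,v)\Big\}=0\quad\text{in }B_1,\tag{1.12}$$

*then*

$$[U]_{C^{\gamma+\varepsilon}(B_{1/2})}\le C\big(\|U\|_{C^\varepsilon(\mathbb R^d)}+\sup_v\|F(\cdot,v)\|_{C^\varepsilon(B_1)}\big).\tag{1.13}$$

From now on fix $\varepsilon<\min(\varepsilon_0,\theta,\hat\varepsilon,2-\gamma)$. Let $\mathcal X$ be the space of $u\in C^{1+\varepsilon}(\bar{\mathcal O})$ such that, for $x\in\mathcal O$,

$$|\delta u(x;z)|\le C|z|^{1+\varepsilon}\min\{1,|z|/\rho(x)\}^{\gamma-1}.\tag{1.14}$$

Its norm is the $C^{1+\varepsilon}$ norm plus the best constant in (1.14). For $u\in\mathcal X$ the integrals in (1.1) converge absolutely at every point of $\mathcal O$. A bounded sequence in $\mathcal X$ has a subsequence that converges in $C^1(\bar{\mathcal O})$ to an element of $\mathcal X$, and dominated convergence then applies to these integrals.

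A *classical solution* is a pointwise solution in $\mathcal X$. It is a viscosity solution, because at a boundary point every element of $J^\pm u$ has the form $\nabla u\pm tn$ with $t\ge0$.

The next lemma will replace Itô's formula for functions in $\mathcal X$.

**Lemma 1.7** *Let $u\in\mathcal X$ satisfy $H[u]=F$ in $\mathcal O$, with $F\in C(\bar{\mathcal O})$. For each $\eta>0$ there are $\varphi^\pm\in C^2(\bar{\mathcal O})$ such that*

$$\|\varphi^\pm-u\|_{C^1}\le\eta,\qquad H[\varphi^+]\ge F-\eta,\qquad H[\varphi^-]\le F+\eta\quad\text{on }\bar{\mathcal O}.$$

**Proof.** Extend $u$ to $C^{1+\varepsilon}(\mathbb R^d)$, and let $u_\tau$ be its mollification at scale $\tau$. Then $u_\tau$ satisfies (1.14) with $\rho+\tau$ in place of $\rho$. For $\rho\ge4\tau$ this follows by averaging. For $\rho<4\tau$ it follows from $|\nabla^2u_\tau|\le C\tau^{\varepsilon-1}$ and $\gamma+\varepsilon<2$. Consequently

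$$|I_ku_\tau|\le C(\rho+\tau)^{1+\varepsilon-\gamma},$$

and $I_ku_\tau\to I_ku$ locally uniformly in $\mathcal O$, uniformly in $k$.

Put $\varphi^\pm=u_\tau\pm\eta'(\rho+\tau)^{1+\varepsilon/2}$. Given $N$, Lemma 1.1 provides $t_1>0$, independent of $\tau$, such that $\pm I_k\varphi^\pm\ge N$ where $\rho+\tau\le t_1$. On the rest of $\mathcal O$, for small $\tau$, we have $\pm I_k(\varphi^\pm-u)\ge-C\eta'$. Choose $\eta'$ small and $N$ large, and then $\tau$ small. The inequalities extend to $\bar{\mathcal O}$ because $A^v\varphi(x)$ is continuous on $\bar{\mathcal O}\times V$ for $\varphi\in C^2$. $\square$

**Theorem 1.8** *For $\alpha>0$ and $\beta\ge0$, problem (1.4) has exactly one continuous viscosity solution. It is classical, and*

$$\|u\|_\infty\le C(1+\alpha^{-1})(\|f\|_\infty+\|h\|_\infty),\qquad\|u\|_{C^{\varepsilon_0}}\le C_{\alpha,\beta}(\|f\|_\infty+\|h\|_\infty),\tag{1.15}$$

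$$\|u\|_{\mathcal X}\le C\big(\|u\|_\infty+\sup_v\|f(\cdot,v)\|_{C^\theta}+\sup_v\|h(\cdot,v)\|_{C^\theta}\big).\tag{1.16}$$

*The constants in (1.15) do not depend on the Hölder bounds of the coefficients. The constant in (1.16) is bounded for bounded $\alpha,\beta$.*

**Proof.** *Step 1: a viscosity solution.* For suitable constants $N,K$, the function $\underline u=N\rho-K$ is a strict subsolution and $-\underline u$ is a strict supersolution, and both obey the first bound in (1.15). A continuous subsolution lies below any strict $C^2$ supersolution, as one sees at a positive maximum of the difference.

Let $\mathcal F$ be the family of continuous subsolutions above $\underline u$. It is closed under finite maxima. Its supremum $u$ is bounded and lower semicontinuous.

Suppose that the supersolution inequality fails for some $p\in J^-u(x_0)$. We construct $\varphi\in C^2(\bar{\mathcal O})$ with $\varphi(x_0)=u(x_0)$ and $\varphi<u$ elsewhere, which is a strict subsolution near $x_0$. Begin with a quadratic $\varphi_1$ that touches $u$ strictly from below on $\bar{\mathcal O}$ and has gradient $p$ at $x_0$.

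- If $x_0\in\mathcal O$, increase $\varphi_1$ to $u$ through smooth functions that have the same touching property and equal $\varphi_1$ near $x_0$. By monotone convergence and compactness of $V$, one of them satisfies $H[\varphi](x_0)>\alpha u(x_0)$.
- If $x_0\in\partial\mathcal O$, put $\varphi=\varphi_1+\eta[(\rho+\tau)^\sigma-\tau^\sigma-K'\rho]$, where $K'$ makes the bracket nonpositive for all $\tau\le1$. For small $\eta$ the strict boundary inequality persists. For small $\tau$, Lemma 1.1 gives $H[\varphi](x_0)>\alpha u(x_0)$.

For small $\eta'>0$, the function $\varphi+\eta'$ is a subsolution in a neighborhood of $x_0$ and is smaller than $u$ outside it. By compactness some $u_1\in\mathcal F$ exceeds $\varphi+\eta'$ outside that neighborhood. Then $\max(u_1,\varphi+\eta')$ belongs to $\mathcal F$ and exceeds $u$ at $x_0$, a contradiction.

Thus $u$ is a supersolution. Proposition 1.4(a), in its form for suprema, shows that $u$ is Hölder continuous and gives (1.15). By Dini's theorem $u$ is a uniform limit of members of $\mathcal F$, so Lemma 1.2(c) shows that it is a subsolution. Theorem 1.6, with data $f-\alpha u$ and $h-\beta u$, bounds $\|u\|_{C^{1+\varepsilon}}$ by the right side of (1.16). Call this bound $M$.

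*Step 2: interior regularity.* First replace $c$ by $c_0$ for $|z|<1/j$. The assumptions hold with the same constants. Let $u$ be the solution from Step 1 for this kernel.

Fix $x_0\in\mathcal O$, and put $R=(\rho(x_0)\wedge1)/4$ and $D=R^{-1}(\mathcal O-x_0)$. Let

$$U_0(x)=R^{-1-\varepsilon}[u(x_0+Rx)-u(x_0)-R\nabla u(x_0)\cdot x],\qquad U=\zeta U_0,$$

where $\zeta$ is a cutoff equal to $1$ on $B_3(0)$ and supported in the interior of $B_4(0)$. Then $U$ solves (1.12) in $B_2(0)$ in the viscosity sense, with $K$ equal to the rescaled kernel for $|z|\le1$ and to $c_0$ for $|z|>1$. The function $F$ collects the integrals over $|z|>1$ and the lower order terms, which carry the factor $R^{\gamma-1-\varepsilon}$.

We have $\|F(\cdot,v)\|_{C^\varepsilon(B_2)}\le CM$. Indeed, the first order Taylor remainder of $U_0$ is bounded by $CM|z|^{1+\varepsilon}$, and it varies by at most $CM|z||x-x'|^\varepsilon$ between $x$ and $x'$. Also, the symmetric difference of $D-x$ and $D-x'$ has measure at most $Cr^{d-1}|x-x'|$ in $B_r(0)$, for $r\ge1$.

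Since $K=c_0$ near $z=0$, equation (1.12) says that $(-\Delta)^{\gamma/2}U$ equals a $C^\varepsilon$ function in the viscosity sense. Linear Schauder theory [10, Chapters 2 and 3] gives $U\in C^{\gamma+\varepsilon}_{\rm loc}$ in the interior of $B_2(0)$. The sets where $J^+U$ and $J^-U$ are nonempty are dense, so the equation holds pointwise. Now (1.13) gives (1.14) with constant $CM$, independently of $j$. Letting $j\to\infty$ produces a classical solution of the original problem that satisfies (1.15) and (1.16).

*Step 3: uniqueness.* Apply Lemma 1.7 to this solution $u$. For constants $N,K$ independent of $\eta$, the function $\varphi^-+\eta(K-N\rho)$ is a strict supersolution, and $\varphi^+-\eta(K-N\rho)$ is a strict subsolution. Every continuous viscosity solution lies between them. Let $\eta\to0$. $\square$

# 2 Invariant Measure

We now construct the process, and then prove that it is uniformly ergodic.

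## 2.1 Controlled Process and Ergodic Problem

Relaxed controls take values in the space $\mathcal P(V)$ of probability measures on $V$. A measure written in place of $v$ means that the coefficient is averaged.

An *admissible system* starting at $x$ is a triple $(X,\xi,\nu)$ on a filtered probability space satisfying the usual conditions, such that:

- $X$ is adapted and càdlàg in $\bar{\mathcal O}$, with $X_0=x$;
- $\xi$ is adapted, continuous and nondecreasing, starts at $0$, and increases only when $X\in\partial\mathcal O$;
- $\nu$ is progressively measurable with values in $\mathcal P(V)$;
- for every $\varphi\in C^2(\bar{\mathcal O})$, the following process is a local martingale:

$$\varphi(X_t)-\int_0^tA^{\nu_s}\varphi(X_s)\,ds-\int_0^tb(X_s,\nu_s)\cdot\nabla\varphi(X_s)\,d\xi_s.\tag{2.1}$$

By [15, Theorem II.2.42], $X$ has no continuous martingale part, and its jump measure has compensator

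$$\mathbf 1_{\{X_t+z\in\mathcal O\}}\,c(X_t,\nu_t,z)\,\pi(dz)\,dt.\tag{2.2}$$

The cost to be minimized is

$$\limsup_{T\to\infty}\frac1TE\,\mathcal C_T,\qquad\mathcal C_T=\int_0^Tf(X_t,\nu_t)\,dt+\int_0^Th(X_t,\nu_t)\,d\xi_t.\tag{2.3}$$

A *feedback* is a Borel map $\nu:\bar{\mathcal O}\to\mathcal P(V)$. A system *follows* it if $\nu_t=\nu(X_t)$ for $(dt+d\xi_t)$-almost every $t$.

For approximations we also use *$\kappa$-systems*. In these, $\xi$ may increase whenever $\rho(X)\le\kappa$, and $A^{\nu_s}\varphi(X_s)$ may carry an additional progressively measurable term of modulus at most $\kappa\|\varphi\|_{C^2}$. We take $\kappa$ so small that $b\cdot\nabla\rho\ge c_0/2$ on $\{\rho\le\kappa\}$.

**Lemma 2.1**

(a) *For a $\kappa$-system, a bounded stopping time $S$ and $t\le1$,*

$$E\big[\xi_{S+t}-\xi_S+|X_{S+t}-X_S|^2\,\big|\,\mathcal F_S\big]\le C(\sqrt t+\kappa).\tag{2.4}$$

*All moments of $\xi_T$ are bounded uniformly over systems, and the local martingales in the definition are martingales.*

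(b) *An admissible system spends zero Lebesgue time on $\partial\mathcal O$.*

(c) *If $\kappa_n\to0$, every sequence of $\kappa_n$-systems starting at $x$ has a subsequence along which $(X,\xi,\nu_t(dv)dt,\nu_t(dv)d\xi_t)$ converges in law to the corresponding quadruple of an admissible system.*

**Proof.** (a) Use $\varphi=r(1-e^{-\rho/r})$ with $r=\sqrt t+\kappa$. We have $0\le\varphi\le r$, $\|\varphi\|_{C^2}\le C/r$, and $b\cdot\nabla\varphi\ge c_1$ on $\{\rho\le\kappa\}$. After localization, the conditional mean of the increment of $\xi$ is at most $C(r+t/r)$. The test functions $x_i$ and $|x|^2$ then give the bound for $X$.

A continuous increasing process whose conditional remaining increments are at most $K$ has $j$-th moment at most $j!K^j$. This gives the moment bounds and the martingale property.

(b) Use $\varphi=(\rho+\tau)^\sigma$. Lemma 1.1 and (a) give

$$E\int_0^T(\rho(X_t)+\tau)^{\sigma-\gamma}dt\le C(1+T).$$

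Let $\tau\to0$. This argument also works if different controls appear in the two integrals of (2.1).

(c) Aldous's criterion and (2.4) give tightness of $(X,\xi)$. The limit $\xi$ is continuous, and the limit $X$ has no fixed time of discontinuity. The two random measures are tight because $V$ is compact.

The limit $X$ has countably many jumps, and the time marginals of the limit measures have no atoms. Hence integrals of continuous functions of $(X_t,v)$ against these measures converge. In particular $\int\rho(X)\,d\xi=0$. The moment bounds allow passage to the limit in the martingale property, for the filtration generated by the limit quadruple.

Disintegrate the limit measures as $\nu^0_t(dv)dt$ and $\nu^1_t(dv)d\xi_t$, with predictable kernels. By (b), we may take $\nu_t=\nu_t^0$ when $X_t\in\mathcal O$ and $\nu_t=\nu_t^1$ otherwise. $\square$

**Theorem 2.2** *Assume (1.2) and (1.3), and let $V$ be a single point. For each $x\in\bar{\mathcal O}$ an admissible system exists, and the law of $(X,\xi)$ is unique. The process $X$ is strong Markov and Feller. For $\alpha>0$, the solution of (1.4) satisfies, at each bounded stopping time $S$,*

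$$u(X_S)=E\Big[\int_S^\infty e^{-\alpha(t-S)-\beta(\xi_t-\xi_S)}\big(f(X_t)\,dt+h(X_t)\,d\xi_t\big)\,\Big|\,\mathcal F_S\Big].\tag{2.5}$$

*Every sequence of $\kappa_n$-systems starting at $x$, with $\kappa_n\to0$, converges in law to this process.*

The last assertion applies to any solutions of the martingale problem with $\kappa L_0$ added to the generator, where $L_0$ is a second order operator with bounded coefficients.

**Proof.** Define

$$A_j\varphi=\int_{|z|>1/j}\delta\varphi\,c\,d\pi+g\cdot\nabla\varphi+j(1-j\rho)^+\,b\cdot\nabla\varphi.$$

This operator maps $C^2(\bar{\mathcal O})$ into $C(\bar{\mathcal O})$ and annihilates constants. At an interior maximum of $\varphi$ it is nonpositive. At a boundary maximum, $\nabla\varphi=-an$ with $a\ge0$, so

$$A_j\varphi\le a(Cj^{\gamma-1}+C_0-c_0j)\le0$$

for large $j$. By [8, Theorem 4.5.4], the positive maximum principle gives a solution of the martingale problem for $A_j$ in $\bar{\mathcal O}$. With $\xi_t=\int_0^tj(1-j\rho(X_s))^+ds$, this is a $Cj^{\gamma-2}$-system. Lemma 2.1(c) gives existence.

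For any admissible system, apply (2.1) and the product rule to $e^{-\alpha t-\beta\xi_t}\varphi^\pm(X_t)$, where $\varphi^\pm$ come from Lemma 1.7. Letting $\eta\to0$ gives (2.5).

Now take $h=0$, and let $f$ range over Hölder functions and $(\alpha,\beta)$ over rational pairs. By uniqueness of Laplace transforms and right continuity, (2.5) determines the conditional law of $(X_{S+t},\xi_{S+t}-\xi_S)$ as a function of $X_S$ and $t$ that is the same for all systems. This proves uniqueness in law and the strong Markov property.

The resolvent $R_\alpha$ of $X$ preserves $C(\bar{\mathcal O})$. By (2.4), $\alpha R_\alpha\varphi\to\varphi$ uniformly as $\alpha\to\infty$. The Hille-Yosida theorem shows that the semigroup is Feller. The last assertion follows from uniqueness and Lemma 2.1(c). $\square$

Call a feedback *regular* if its restrictions to $\mathcal O$ and to $\partial\mathcal O$ are each Lipschitz in total variation. The averaged interior and boundary coefficients then extend to Hölder coefficients on $\bar{\mathcal O}$. By Lemma 2.1(b), Theorem 2.2 applies to every regular feedback.

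## 2.2 Doeblin Condition

A *Markov solution* for a feedback is a family of admissible systems following it, one for each starting point, under which $X$ is strong Markov with a Borel transition function $P_t$.

**Theorem 2.3** *Assume (1.2) and (1.3). There are constants $c_1,C>0$, independent of the feedback, with the following properties. For every Markov solution there is a probability measure $\mu$ such that $P_1(x,\cdot)\ge c_1\mu$ for all $x\in\bar{\mathcal O}$. There is a unique invariant probability measure $m$, and*

$$\sup_x\|P_t(x,\cdot)-m\|_{\rm TV}\le Ce^{-c_1t},\tag{2.6}$$

$$c_1r^{\gamma-1}\le m\{\rho\le r\}\le Cr^{\gamma-1}\qquad(0<r\le1).\tag{2.7}$$

**Proof.** Let $Q(x,y)=\mathbf 1_{\{1<|x-y|<9\}}$, and let $Q^{(N)}$ be its $N$-fold composition on $\mathcal O$. These kernels are continuous on $\bar{\mathcal O}^2$ for $N\ge2$.

If $|x-y|\le1$, then $Q^{(2)}(x,y)>0$, because $\mathcal O$ contains an open set of points at distance between $3$ and $4$ from $x$. By connectedness and compactness, $Q^{(N)}\ge c_1$ on $\bar{\mathcal O}^2$ for some $N$.

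Let $S$ be the first time at which $|X_t-x|\ge1/2$. The proof of (2.4) applies equally to the stopped process, so there is $t_0\le1/N$, independent of $x$ and of the feedback, with $P_x(S\le t_0)\le1/2$. For $\varphi\ge0$ and $t\ge t_0$, the strong Markov property and (2.2) give

$$P_t\varphi(x)\ge E_x\big[Q(x,X_S)P_{t-S}\varphi(X_S);\,S\le t_0\big]\ge c_1\int_0^{t_0}\!\!\int_{\mathcal O}Q(x,y)P_{t-s}\varphi(y)\,dy\,ds.$$

Iterating $N$ times, we obtain

$$P_1\varphi(x)\ge c_1\int_{[0,t_0]^N}\int_{\mathcal O}P_{1-s_1-\dots-s_N}\varphi(y)\,dy\,ds_1\cdots ds_N.$$

The right side does not depend on $x$, and its total mass does not depend on the feedback. This is the Doeblin condition. It implies existence and uniqueness of $m$, and (2.6).

For (2.7), write $A$ for the operator with the feedback inserted. Invariance gives

$$\int A\varphi\,dm=-\int E_x\Big[\int_0^1b\cdot\nabla\varphi\,d\xi\Big]m(dx).\tag{2.8}$$

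Put $\ell=\int E_x[\int_0^1b\cdot n\,d\xi]\,m(dx)$. By (2.4), $\ell\le C$.

To bound $\ell$ from below, take $\varphi=e^{Nx_1}$ with $N$ large. Then $\delta\varphi\ge0$. Moreover, $|z_1|\ge c_1/N$ on a subset of $(\mathcal O-x)\cap B_{1/N}(0)$ of measure at least $c_1N^{-d}$. Hence $A\varphi\ge(c_1N^\gamma-C_0N)\varphi$. Fixing $N$ large and using (2.8) gives $\ell\ge c_1$.

Next take $\varphi=re^{-\rho/r}$. Let $Z_r(x)\ge0$ be the integral of the bracket in (1.8) against the jump kernel. Then (2.8) becomes

$$\int Z_r\,dm=\ell+O\Big(\int e^{-\rho/r}dm\Big).\tag{2.9}$$

The ball $B_r(4r\nabla\rho(x))$ shows that $Z_r\ge c_1r^{1-\gamma}$ on $\{\rho\le r\}$. This proves the upper bound in (2.7), and it makes the error in (2.9) $O(r^{\gamma-1})$.

For $|z|\le\max(r,\rho(x)/2)$, the bracket is at most $Cr^{-1}|z|^2e^{-\rho(x)/2r}$. For larger $z$ it is at most $r+|z|e^{-\rho(x)/r}$. Therefore $Z_r\le Cr(r+\rho)^{-\gamma}$. Summing the upper bound in (2.7) over dyadic layers gives $\int_{\{\rho>Lr\}}Z_r\,dm\le C/L$. Thus

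$$Cr^{1-\gamma}m\{\rho\le Lr\}\ge\ell-C/L-Cr^{\gamma-1}.$$

Fix $L$ large. The lower bound follows for small $r$, and by monotonicity for all $r\le1$. $\square$

# 3 Hamilton-Jacobi-Bellman Equation

We first record a strong maximum principle: *a continuous $W\in S(0)$ on $\bar{\mathcal O}$ is constant.* Indeed, let $x_0$ be a maximum point. If $W$ were not constant in $B_1(x_0)\cap\mathcal O$, Lemma 1.3(a) applied to $W-\max W$ would give $W(x_0)<\max W$. So the set of maximum points is open and closed in $\bar{\mathcal O}$.

Let $u_\alpha$ be the solution of (1.4) with $\beta=0$, and fix $x_0\in\bar{\mathcal O}$.

**Theorem 3.1** *Assume (1.2) and (1.3). There are $\lambda\in\mathbb R$ and $w\in\mathcal X$ such that*

$$H[w]=\lambda\ \text{ in }\mathcal O,\qquad\Gamma(x,\nabla w)=0\ \text{ on }\partial\mathcal O.\tag{3.1}$$

*Among continuous viscosity solutions, $\lambda$ is unique and $w$ is unique up to an additive constant. As $\alpha\to0$, we have $\alpha u_\alpha\to\lambda$ uniformly and $u_\alpha-u_\alpha(x_0)\to w-w(x_0)$ in $C^1(\bar{\mathcal O})$.*

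**Proof.** By (1.15), $\alpha u_\alpha$ is bounded for $\alpha\le1$. The function $w_\alpha=u_\alpha-u_\alpha(x_0)$ solves (1.4) with running cost $f-\alpha u_\alpha(x_0)$. Hence $\|w_\alpha\|_{\mathcal X}\le C(1+\|w_\alpha\|_\infty)$ by (1.16).

Suppose that $\|w_\alpha\|_\infty\to\infty$ along a sequence $\alpha\to0$. A subsequence of $w_\alpha/\|w_\alpha\|_\infty$ converges to some $W\in\mathcal X$ with

$$\inf_vA^vW=0,\qquad\min_vb\cdot\nabla W=0,\qquad W(x_0)=0,\qquad\|W\|_\infty=1.$$

Then $W\in S(0)$, which contradicts the strong maximum principle. So $w_\alpha$ is bounded in $\mathcal X$ as $\alpha\to0$, and every limit point of $(w_\alpha,\alpha u_\alpha(x_0))$ solves (3.1).

Let $(w',\lambda')$ be a continuous viscosity solution. By Theorem 1.6, $w'\in C^{1+\varepsilon}(\bar{\mathcal O})$. It solves (1.4) with $\alpha=1$, $\beta=0$ and running cost $f-\lambda'+w'$, so it is classical by Theorem 1.8.

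By symmetry we may suppose $\lambda'\ge\lambda$. Then $W=w'-w$ satisfies

$$\sup_vA^vW\ge\lambda'-\lambda\ge0\ \text{ in }\mathcal O,\qquad\max_vb\cdot\nabla W\ge0\ \text{ on }\partial\mathcal O.$$

Thus $W\in S(0)$, so $W$ is constant and $\lambda'=\lambda$. Uniqueness gives convergence of the whole family. $\square$

**Theorem 3.2** *Assume (1.2) and (1.3), and let $(w,\lambda)$ solve (3.1).*

(a) *Every admissible system starting at $x$ satisfies*

$$E[\mathcal C_T+w(X_T)]\ge w(x)+\lambda T\qquad(T\ge0).\tag{3.2}$$

(b) *There are a feedback $\hat\nu$ and a Feller Markov solution for it for which equality holds in (3.2), for all $x$ and $T$. Thus $\lambda$ is the minimal cost in (2.3), and it is attained from every starting point. If $\hat m$ is the invariant measure of this solution, then*

$$\Big|E_x\,\mathcal C_T-\lambda T-w(x)+\int w\,d\hat m\Big|\le Ce^{-c_1T}.\tag{3.3}$$

(c) *Suppose that $V$ is a compact convex metrizable subset of a locally convex space, that $c,g,b$ are affine in $v$, and that $f,h$ are convex in $v$. Then the feedback in (b) can be taken with values in $V$.*

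**Proof.** (a) Take $\varphi^+$ from Lemma 1.7. For every $v$ we have $A^v\varphi^++f\ge\lambda-\eta$ on $\bar{\mathcal O}$, and $b\cdot\nabla\varphi^++h\ge-C\eta$ on $\partial\mathcal O$. Insert $\varphi^+$ in (2.1), take expectations, and let $\eta\to0$.

(b) *Step 1: almost optimal feedbacks.* Take $\varphi_n=\varphi^-$ from Lemma 1.7 with $\eta=1/n$. Choose minimizing controls at finitely many points, and join them by Lipschitz partitions of unity, one on $\bar{\mathcal O}$ and one on $\partial\mathcal O$. We obtain a regular feedback $\nu_n$ with

$$A^{\nu_n}\varphi_n+f(\cdot,\nu_n)\le\lambda+C/n\ \text{ in }\mathcal O,\qquad b(\cdot,\nu_n)\cdot\nabla\varphi_n+h(\cdot,\nu_n)\le C/n\ \text{ on }\partial\mathcal O.$$

The process given by Theorem 2.2 therefore satisfies

$$E^n_x[\mathcal C_T+w(X_T)]\le w(x)+\lambda T+C(1+T)/n.\tag{3.4}$$

*Step 2: a Markov limit.* For $\psi_0,\psi_1\in C(\bar{\mathcal O}\times V)$ and rational $\alpha>0$, $\beta\ge0$, consider

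$$U_n(x)=E_x^n\int_0^\infty e^{-\alpha t-\beta\xi_t}\big[\psi_0(X_t,\nu_t)\,dt+\psi_1(X_t,\nu_t)\,d\xi_t\big].$$

If the $\psi_i$ are Lipschitz in $x$ uniformly in $v$, then (2.5) identifies $U_n$ with a solution of a linear problem (1.4). The Hölder bound (1.15) does not involve the regularity of $\nu_n$, so the $U_n$ are equicontinuous. By density and a diagonal argument, one subsequence makes $U_n$ converge uniformly to a continuous function $U$, for all these choices of $\psi_i,\alpha,\beta$.

For each $x$, Lemma 2.1(c) gives an admissible limit system along a further subsequence. By (3.4) and (a), it satisfies (3.2) with equality. The uniformly integrable martingales

$$e^{-\alpha t-\beta\xi_t}U_n(X_t)+\int_0^te^{-\alpha s-\beta\xi_s}(\psi_0\,ds+\psi_1\,d\xi_s)$$

pass to the limit. So each limit system satisfies, at bounded stopping times,

$$U(X_S)=E\Big[\int_S^\infty e^{-\alpha(t-S)-\beta(\xi_t-\xi_S)}(\psi_0\,dt+\psi_1\,d\xi_t)\,\Big|\,\mathcal F_S\Big],\tag{3.5}$$

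with the same $U$ for all starting points. Take $\psi_1=0$ and $\psi_0$ independent of $v$. The argument in Theorem 2.2 then shows that these systems form a strong Markov and Feller family.

*Step 3: the limit control is a feedback.* In (3.5) take $\alpha=\beta=j$ and $\psi_0=\psi_1=j\psi(v)$, where $\psi\in C(V)$. Then $U(x)=\langle\psi,\hat\nu_j(x)\rangle$ for a continuous map $\hat\nu_j:\bar{\mathcal O}\to\mathcal P(V)$.

Let $T_l$ be the inverse of the continuous, strictly increasing clock $t+\xi_t$. It is a bounded stopping time, and (3.5) reads

$$\langle\psi,\hat\nu_j(X_{T_l})\rangle=E\Big[\int_l^\infty je^{-j(l'-l)}\langle\psi,\nu_{T_{l'}}\rangle\,dl'\,\Big|\,\mathcal F_{T_l}\Big].$$

For almost every $l$, Lebesgue's differentiation theorem and Fubini's theorem show that the inner integral converges almost surely and boundedly to $\langle\psi,\nu_{T_l}\rangle$. This limit is $\mathcal F_{T_l}$-measurable. Conditional dominated convergence, applied to a countable dense set of $\psi$, gives $\hat\nu_j(X_{T_l})\to\nu_{T_l}$ almost surely.

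Define $\hat\nu(x)=\lim_j\hat\nu_j(x)$ where the limit exists, and give it a fixed value elsewhere. This Borel feedback does not depend on the starting point, and every limit system follows it. Estimate (3.3) follows from equality in (3.2) and from (2.6).

(c) Replace $\hat\nu(x)$ by its barycenter. The martingale problem is unchanged. The cost does not increase, by Jensen's inequality, and it cannot decrease, by (a). $\square$

**Final Comments:** The results do not contain those of [20], where the diffusion permits degenerate jump measures and data that are only measurable in the state. Here the jumps supply all the ellipticity, and we make no claim for $\gamma\le1$ or about uniformity of the constants as $\gamma\to1$ or $\gamma\to2$. Uniqueness in law is proved for regular feedbacks. For the Borel feedback $\hat\nu$ we construct one optimal Feller solution, and we do not prove that it is the only solution. We also leave open whether an ordinary optimal feedback exists without the convexity assumption of Theorem 3.2(c).
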